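# The shortest experiment for bilinear and state-affine system identification, up to a constant factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noise-free input-output samples from one trajectory are needed to identify a discrete-time bilinear, or more generally state-affine, system whose state is hidden and cannot be reset. Only a bound $N$ on the state dimension and the $m$ polynomials through which the input enters are known. The goal is a model that predicts the plant exactly from the end of the experiment onwards.

We give a randomized online design with real-valued inputs that finds such a model with probability one, for every plant and every initial state. It uses $O(mJN^2)$ samples and polynomially many exact arithmetic operations. Here $J\le N$ is the number of copies of a state needed to observe it. The design does not know $J$, and $J=1$ when the dynamics are invertible. For each $J$ this length is optimal in the worst case, up to an absolute constant, even among designs that may reset the plant. We also show that, for a plant with at most $N/2$ states, the shortest data that exclude every competing model of dimension at most $N$ have length $\Theta(mN^3)$.

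## 1. Introduction

*Background*: For linear systems, the amount of data needed for exact identification is known precisely. The fundamental lemma [1] gives a sufficient condition on the input, online design shortens the experiment [2], and the informative data sets are characterized in [3]. Camlibel, van Waarde and Rapisarda [4] completed this line of work with an online design of the least possible length.

Bilinear systems are the natural next class. They are examples of state-affine systems [5], in which the state enters linearly and the input polynomially. When the state is not measured, the usual identification methods regress on products of past inputs [6, 7]. The number of these products grows exponentially with the window length. We therefore ask:

> How long must a single trajectory of a state-affine system be in order to identify it?
>
> Can an experiment of that length be designed, and the model computed, efficiently?

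*Contributions*: All results concern noise-free data and plants of dimension at most $N$. Identification refers to the input-output behavior from the final state of the experiment.

- The procedure StateAffineExperiment identifies every plant with probability one from at most $12(m+2)JN^2$ samples, using polynomially many exact arithmetic operations (Theorem 7). The integer $J$ is the *observation multiplicity* of the plant (Section 2.3). No stability, genericity or knowledge of the initial state is assumed. Under minimality and reachability conditions, the system matrices are recovered up to isomorphism (Corollary 8).
- For $N\ge8$ and each $J\le N$, every procedure needs more than $mJN^2/3456$ samples on some plant of multiplicity at most $J$ (Theorem 5). This remains true if resets are allowed.
- Almost every input of length $8(m+2)N^3$ gives informative data for all plants at once. For a plant of dimension $n\le N-8$, no data of length at most $m(N-n)^3/3456$ are informative (Theorem 3).

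*Relation to previous work*: Sontag [8] proved that generic inputs of some finite length determine the final state of a polynomial system. Our upper bound on informative data adapts the dimension count of his $2r+1$ theorem [9] to a single trajectory.

With resets, state-affine systems can be learned in polynomial time as multiplicity automata [10, 11]. Without resets, Rivest and Schapire [12] learn finite automata from homing sequences and counterexamples. We borrow homing sequences from [12] and coordinates given by test words from [10]. Planning through the known part of a model towards the unknown part comes from [13], and measuring progress by a rank comes from [2, 4].

The new difficulty is that a plant with real-valued states may never visit the same state twice, so the repeated queries of [10, 12] are unavailable. We know of no earlier single-trajectory method with polynomial length and running time for all bilinear systems with hidden state.

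*Outline*: Section 2 contains preliminaries and Section 3 recalls the linear case. Section 4 treats informativity. Section 5 states the design problem and its lower bound, and Section 6 solves it. Examples, a comparison with the literature and conclusions follow in Sections 7, 8 and 9.

## 2. Notation and preliminaries

We write $\operatorname{col}(\cdot)$ for vertical stacking. "Almost every" refers to Lebesgue measure. We often use that a nonzero polynomial is nonzero almost everywhere.

### 2.1 State-affine systems

Fix $m\ge1$ and linearly independent real polynomials $\phi_0=1,\phi_1,\dots,\phi_m$ on $\mathbb R^\nu$. A *system* $\Sigma$ of dimension $n$ is

$$
x(t+1)=A(u(t))\,x(t),\qquad y(t)=C(u(t))\,x(t), \tag{1}
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^\nu$, $y(t)\in\mathbb R^p$ and

$$
A(u)=\sum_{i=0}^m\phi_i(u)A_i,\qquad C(u)=\sum_{i=0}^m\phi_i(u)C_i .
$$

It is *reversible* if $\det A(u)\neq0$ for some $u$, and hence for almost every $u$.

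With $\nu=m$ and $\phi_i(u)=u_i$, this class contains the bilinear systems

$$
z(t+1)=Fz(t)+\sum_{i=1}^m u_i(t)F_iz(t)+Gu(t),\qquad y(t)=Hz(t)+Eu(t). \tag{2}
$$

We regard (2) as a system (1) with state $\operatorname{col}(1,z)$ and output $\operatorname{col}(1,y)$. Affine linear parameter-varying systems are covered in the same way, provided the experimenter sets the scheduling signal.

### 2.2 Words and responses

A *word* is a finite sequence $w=u_1\cdots u_k$ of input values, of length $|w|=k$. Define

$$
A_w=A(u_k)\cdots A(u_1),\qquad
\Omega_w=\operatorname{col}\big(C(u_1),\,C(u_2)A_{u_1},\,\dots,\,C(u_k)A_{u_1\cdots u_{k-1}}\big).
$$

Applying $w$ in state $x$ produces the outputs $\Omega_wx$ and leads to the state $A_wx$. For a concatenation, $\Omega_{gh}=\operatorname{col}(\Omega_g,\Omega_hA_g)$. The *response* of a pair $(\Sigma,x)$ is the map $w\mapsto\Omega_wx$.

A subspace is *invariant* if every $A(u)$ maps it into itself. The *unobservable subspace* $\mathcal N=\bigcap_w\ker\Omega_w$ is invariant, and $\Sigma$ is *observable* if $\mathcal N=\{0\}$.

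The subspaces $\mathcal N_k=\bigcap_{|w|=k}\ker\Omega_w$ decrease with $k$ and satisfy

$$
\mathcal N_{k+1}=\{x: C(u)x=0\text{ and }A(u)x\in\mathcal N_k\text{ for all }u\}.
$$

Hence $\mathcal N_k=\mathcal N$ for $k\ge n$. Applied to the difference of two systems, this gives the following fact.

**(F)** *If two pairs of dimension at most $N$ have different responses, then the difference of their outputs is a nonzero polynomial map on the words of length $2N$.*

A pair $(\Sigma,x)$ is *minimal* if $\Sigma$ is observable and $x$ lies in no proper invariant subspace. Every pair can be reduced by linear algebra to a minimal pair with the same response. Two minimal pairs with the same response are *isomorphic*, that is, related by an invertible linear change of state coordinates [5].

### 2.3 Homing words and observation multiplicity

A word $h$ is *homing* if $A_h\ker\Omega_h\subseteq\mathcal N$. The outputs along $h$ then determine the state at the *end* of $h$, modulo $\mathcal N$.

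Words $h_1,\dots,h_K$ are *observing* if $\bigcap_j\ker\Omega_{h_j}=\mathcal N$. Applied to $K$ copies of a state, they determine that state modulo $\mathcal N$. This is a multiple experiment in the sense of Moore [14]. The *observation multiplicity* $J(\Sigma)$ is the least $K\ge1$ for which observing words exist.

For example, consider $\alpha(t+1)=\alpha(t)$, $z(t+1)=\alpha(t)u(t)$, $y(t)=u(t)^\top z(t)$ with $z(t)\in\mathbb R^m$. A word reveals only one linear functional of $z(0)$ before $z$ is overwritten. This system has multiplicity $m$.

**Lemma 1.** *Let $\Sigma$ have dimension at most $N$, where $N\ge1$.*

*(a) Almost every word of length $N$ is homing.*

*(b) If $K\ge J(\Sigma)$, almost every $K$-tuple of words of length $N$ is observing.*

*(c) $J(\Sigma)\le N$. If $\Sigma$ is reversible, then $J(\Sigma)=1$.*

*Proof.* Let $r_k$ be the rank of $\Omega_{u_1\cdots u_k}$ over the field of rational functions in the entries of $u_1,u_2,\dots$. This is the largest rank of $\Omega_w$ over real words of length $k$, and almost every such word attains it.

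Suppose $r_{k+1}=r_k$. Then the last $p$ rows of $\Omega_{u_2\cdots u_{k+2}}$ are linear combinations of its other rows. Multiplying on the right by $A(u_1)$ shows that the same holds for $\Omega_{u_1\cdots u_{k+2}}$. Thus $r_{k+2}=r_{k+1}$. Since $r_k\le N$, it follows that $r_k=r_N$ for all $k\ge N$.

If $|h|=N$ and $\operatorname{rank}\Omega_h=r_N$, we therefore have

$$
\ker\Omega_{hw}=\ker\Omega_h\quad\text{for every word }w. \tag{3}
$$

This says that $\Omega_wA_h$ vanishes on $\ker\Omega_h$ for all $w$, which proves (a).

For (b), take $K$ observing words and extend them to a common length $k\ge N$. They remain observing. Being observing means that some minor of size $n-\dim\mathcal N$ of the stacked matrix is nonzero. So almost every $K$-tuple of words of length $k$ is observing. By (3) and Fubini's theorem, so is almost every tuple of their prefixes of length $N$.

For (c), as long as the common kernel of a family of words exceeds $\mathcal N$, one more word lowers its dimension. Hence $J(\Sigma)\le N$. If $\Sigma$ is reversible, (a) gives a homing word $h$ with $A_h$ invertible. Then $A_h\mathcal N=\mathcal N$, so $\ker\Omega_h\subseteq A_h^{-1}\mathcal N=\mathcal N$. ∎

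## 3. Recap of the linear case and the high-level problem

Consider a minimal linear system with $m$ inputs, $n\le N$ states and lag $\ell\le L$. By [4], its shortest informative experiment has length

$$
L^a+(L^a+1)m+n,\qquad L^a=\min(L,\,N-n+\ell),
$$

which is $O(mN)$. The design in [4] rests on the fact that the input-output trajectories on a fixed window form a linear space. It chooses inputs that enlarge the observed part of this space.

The trajectories of (1) do not form a linear space. Linearity in the unknowns can be restored by regressing on all products $\phi_{i_1}(u_1)\cdots\phi_{i_k}(u_k)$, but there are $(m+1)^k$ of them. We use a different linearity: for a *fixed* word, the outputs are linear in the state. The task is to find a few words that can be reused throughout the experiment, and to combine measurements taken in different states.

From now on the *plant* is an unknown pair $(\Sigma,x_0)$ of dimension $n\le N$, where $N\ge1$ is known.

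## 4. Informativity for system identification

### 4.1 Definition of informativity

Data of length $t$ consist of a word $g=u(0)\cdots u(t-1)$ and the outputs $\Omega_gx_0$. A pair $(\Sigma',x_0')$ *explains* the data if $\Omega'_gx_0'=\Omega_gx_0$.

In general, no single experiment determines the response from the initial state. If $A(u)\equiv0$, for instance, the plant reveals $C(u(0))x_0$ and nothing else. We therefore ask for the response from the final state, which is what later prediction and control require.

**Definition 2.** The data are *informative* if, for every explaining pair $(\Sigma',x_0')$ of dimension at most $N$, the pairs $(\Sigma',A'_gx_0')$ and $(\Sigma,A_gx_0)$ have the same response.

When $(\Sigma,A_gx_0)$ is minimal, informative data determine $\Sigma$ up to isomorphism.

### 4.2 The length of informative data

Let $\mathbb K$ be the subfield of $\mathbb R$ generated by the coefficients of the $\phi_i$.

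**Theorem 3.**

*(a) Suppose $t\ge8(m+2)N^3$ and the $\nu t$ scalar entries of the input are algebraically independent over $\mathbb K$. Then the data are informative for every plant of dimension at most $N$. Almost every input of length $t$ has this property.*

*(b) If the plant has dimension $n\le N-8$, then all informative data have length greater than $m(N-n)^3/3456$.*

Part (b) and the lower bound in Section 5 use the same family of systems.

**Lemma 4.** *Let $N\ge8$ and $1\le J\le N$. There are positive integers $k,D$ with $kD\ge mJN^2/3456$, single-output systems $\Sigma_\theta$, $\theta\in\mathbb R^D$, on a common state space of dimension at most $N$, and a state $x_*$, with the following properties.*

*(i) $J(\Sigma_\theta)\le J$ for all $\theta$.*

*(ii) From the initial state $x_*$, the output $y(t)$ is zero unless $t$ is a positive multiple of $k$. For fixed inputs it is linear in $\theta$.*

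*(iii) After any given word has been applied from $x_*$, different values of $\theta$ give different responses.*

*Proof.* Put $k=\lfloor N/4\rfloor$, so that $k\ge2$ and $k\ge N/6$. Let $B=2^b$ be the largest power of two not exceeding $\max\{1,\min(J,k)/2\}$. Then $J/24\le B\le k/2$. Put

$$
\rho=\lfloor k/(2B)\rfloor\ge k/(4B),\qquad l=2b+1 .
$$

Since $l<2B$, we have $\rho l<k$.

We describe $\Sigma_\theta$ by a directed graph whose nodes are the state coordinates. An edge from $a$ to $a'$ with label $\psi$ means that entry $(a',a)$ of $A(u)$ is $\psi(u)$.

Start with two disjoint directed cycles $c_0,\dots,c_{k-1}$ and $s_0,\dots,s_{k-1}$, with all labels equal to $1$. For each $r=0,\dots,\rho-1$, add a *bridge* consisting of:

- a complete binary tree of depth $b$, directed away from its root $c_{rl}$;
- a complete binary tree of depth $b$, directed towards its root $s_{(r+1)l}$;
- an edge from each of the $B$ leaves of the first tree to each of the $B$ leaves of the second.

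All tree nodes other than the roots are new. In both trees, the two edges between a node and its children have labels $\phi_0$ and $\phi_1$. Each leaf-to-leaf edge is labelled by an arbitrary linear combination of $\phi_1,\dots,\phi_m$. The coefficients of these combinations form $\theta$.

The dimension is $2k+\rho(4B-4)\le4k\le N$. Moreover $D=mB^2\rho$, so

$$
kD\ge\frac{mBk^2}{4}\ge\frac{mJN^2}{3456}.
$$

Let $x_*$ be the unit vector of $c_0$, and let the output be the coordinate $s_0$. Then $y(t)$ is a sum over the paths of length $t$ from $c_0$ to $s_0$. Each path contributes the product of its labels, evaluated at $u(0),\dots,u(t-1)$.

Give $c_i$ and $s_i$ the *phase* $i$ modulo $k$. Every bridge has length $l$, so phases extend to all nodes in such a way that each edge raises the phase by one. A path from $c_0$ to $s_0$ therefore has a length that is a positive multiple of $k$. It also crosses exactly one bridge. This proves (ii).

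For each $j\ge0$,

$$
y((j+1)k)-y(jk)=f_\theta\big(u(jk),\dots,u(jk+k-1)\big),
$$

where $f_\theta$ is the sum over the paths of length $k$. In $f_\theta$, each coordinate of $\theta$ multiplies a product $\phi_{\alpha_1}(u_1)\cdots\phi_{\alpha_k}(u_k)$. Its index string $\alpha$ vanishes outside the $l$ positions of the bridge concerned. Within these positions it lists the first leaf, a nonzero middle index and the second leaf. Different coordinates of $\theta$ thus have different index strings, and their products are linearly independent. The response after any given word determines $f_\theta$, and hence $\theta$. This proves (iii).

It remains to prove (i). If $B=1$, then $A(u)$ is block triangular with two permutation matrices on the diagonal. So $J(\Sigma_\theta)=1$ by Lemma 1(c).

If $B\ge2$, each phase has at most $B+2\le2B\le J$ nodes. Let $V_i$ be the coordinate subspace of phase $i$. The output at time $t$ depends only on the component of the initial state in $V_{-t}$. Hence every $\ker\Omega_w$, and also $\mathcal N$, is the direct sum of its intersections with the $V_i$.

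Since $\dim V_i\le J$, there are $J$ words of length $N$ whose common kernel meets $V_i$ exactly in $\mathcal N\cap V_i$. This is a maximal rank condition, so almost every $J$-tuple satisfies it. Some tuple therefore satisfies it for all $i$, and that tuple is observing. ∎

*Proof of Theorem 3.* (a) Take an explaining pair of dimension at most $N$ and fix one output channel. In this channel, that pair and the plant are together described by a list $\vartheta$ of at most

$$
d=2\big((m+1)(N^2+N)+N\big)
$$

real numbers. Since $2N(d+1)\le8(m+2)N^3$, the input begins with $d+1$ consecutive blocks $w_0,\dots,w_d$ of length $2N$.

We claim that, for some $j$, the entries of $w_j$ are algebraically independent over $\mathbb K_j=\mathbb K(\vartheta,w_0,\dots,w_{j-1})$. Otherwise the transcendence degree of $\mathbb K(\vartheta,w_0,\dots,w_d)$ over $\mathbb K$ would be at most

$$
d+(d+1)(2N\nu-1)<(d+1)\,2N\nu,
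$$

contradicting the hypothesis.

Start the two systems from their states at the beginning of $w_j$. The difference of their outputs in the fixed channel is a polynomial map on words of length $2N$, with coefficients in $\mathbb K_j$. It vanishes at $w_j$, so it vanishes identically. By (F), the two responses in this channel agree at that time, and hence at all later times. As the channel was arbitrary, the data are informative. The last assertion holds because $\mathbb K$ is countable.

(b) Apply Lemma 4 with both $N$ and $J$ replaced by $N-n$. Suppose the data have length $t\le kD$. By (ii), requiring $(\Sigma_\theta,x_*)$ to give zero output on the given input imposes at most $D-1$ linear conditions on $\theta$. Choose a solution $\theta\ne0$.

Connect $(\Sigma_\theta,x_*)$ in parallel with the plant, adding its output to the first channel. The result has dimension at most $N$ and explains the data. Since $\theta=0$ gives the zero response, (iii) shows that its final response differs from that of the plant. ∎

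## 5. Formal problem statement

Theorem 3(a) gives no efficient way to compute a model. It also leaves open whether fewer samples suffice when the model only has to be right with probability one.

A *procedure* is a measurable rule that, given a random seed and the data so far, either selects the next input or stops and returns a pair. Its answer is *correct* if this pair has the same response as the plant in its current state.

**Theorem 5.** *Let $N\ge8$, $1\le J\le N$ and $p\ge1$. For every procedure there is a plant of dimension at most $N$ and multiplicity at most $J$ on which the probability of a correct answer within $mJN^2/3456$ samples is zero. This also holds for procedures that may reset the plant to its initial state at no cost.*

*Proof.* Use the plants $(\Sigma_\theta,x_*)$ of Lemma 4, with any further outputs set to zero. Draw $\theta$ from the standard Gaussian distribution and fix the seed.

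By (ii), a run of $\tau$ samples from $x_*$ contains at most $(\tau-1)/k$ outputs that can be nonzero. The first $kD$ samples therefore contain at most $D-1$ such outputs, with or without resets. Each is a linear functional of $\theta$, selected on the basis of the preceding ones.

Conditioning a Gaussian distribution on one linear functional gives a Gaussian distribution, and lowers the rank of the covariance by at most one. By induction, the conditional distribution of $\theta$ given these samples has no atoms. By (iii), an answer based on them is correct for at most one $\theta$. It is thus correct with probability zero. By Fubini's theorem, almost every $\theta$ gives a plant with the stated property. ∎

**Problem 1.** Given only $N$ and $\phi_1,\dots,\phi_m$, find a procedure without resets that is correct with probability one on every plant. It should use $O(mJ(\Sigma)N^2)$ samples and polynomially many arithmetic operations.

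## 6. Online experiment design

To *draw* an input or a word means to sample its letters independently from a fixed probability density on $\mathbb R^\nu$. This density may have arbitrarily small support.

At the start we draw inputs $v_0,\dots,v_m$. Since the $\phi_i$ are linearly independent, the matrix $(\phi_i(v_j))$ is nonsingular with probability one. We can then compute $\lambda_0,\dots,\lambda_m$ in the span of the $\phi_i$ with $\lambda_i(v_j)=\delta_{ij}$. Every system satisfies

$$
A(u)=\sum_{i=0}^m\lambda_i(u)A(v_i),\qquad C(u)=\sum_{i=0}^m\lambda_i(u)C(v_i). \tag{4}
$$

The design represents a state $x$ by the outputs $\Omega_{h_1}x,\dots,\Omega_{h_K}x$ that $K$ test words would produce from it. Only one of these blocks can be measured, because the test changes the state. We therefore *compute* all blocks from earlier measurements, and use each test to extend a single linear map. Different maps may be extended at different states, so no state has to be revisited.

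A *table* is a list of pairs (argument, value) with linearly independent arguments. It defines a linear map on the span of its arguments, called its *domain*. The empty table has domain $\{0\}$. We keep tables $R_j$ and $S_{ij}$ for $0\le i\le m$ and $1\le j\le K$.

**procedure** Stage$(K)$

1. Draw words $h_1,\dots,h_K$ of length $N$, and empty all tables.
2. Begin a *round*: apply $h_1$ and let $\eta$ be the resulting outputs.
3. If $\eta\notin\operatorname{dom}R_j$ for some $j$, pick one such $j$. Apply $h_j$, add $(\eta,\text{ resulting outputs})$ to $R_j$, and go to line 2.
4. Set $\xi_0=\operatorname{col}(R_1\eta,\dots,R_K\eta)$. Start a new list with the entry $(\text{empty word},\xi_0)$, or an empty list if $\xi_0=0$.
5. For each entry $(g,\xi)$ of the list, including those appended below, and each $i=0,\dots,m$:
   - (a) If $\xi\notin\operatorname{dom}S_{ij}$ for some $j$, pick one such $j$. Apply $g\,v_i\,h_j$, add $(\xi,\text{ last }N+1\text{ outputs})$ to $S_{ij}$, and go to line 2.
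   - (b) Write $S_{ij}\xi=\operatorname{col}(\gamma_j,\zeta_j)$ with $\gamma_j\in\mathbb R^p$. Set $\hat C_i\xi=\gamma_1$ and $\hat A_i\xi=\operatorname{col}(\zeta_1,\dots,\zeta_K)$.
   - (c) If $\hat A_i\xi$ is outside the span of the listed vectors, append $(gv_i,\hat A_i\xi)$.
6. Let $W$ be the span of the listed vectors, and extend $\hat A_i$ and $\hat C_i$ linearly to $W$. Return $(\hat\Sigma,\xi_0)$, where $\hat\Sigma$ has state space $W$ and
$$
\hat A(u)=\sum_i\lambda_i(u)\hat A_i,\qquad \hat C(u)=\sum_i\lambda_i(u)\hat C_i .
$$

If a line would give a table or the list more than $N$ entries, the stage *gives up* instead, before applying further inputs.

Lines 4, 5(b) and 5(c) involve computation only. By line 5(c), every $\hat A_i$ maps $W$ into itself. So line 6 always defines a system of dimension at most $N$, even if the test words are unsuitable.

**Lemma 6.**

*(a) Stage$(K)$ ends after at most $3(m+2)KN^2+N$ samples.*

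*(b) Suppose that $h_1$ is homing and $h_1,\dots,h_K$ are observing for the plant. Then the stage does not give up, and it returns a correct answer.*

*Proof.* (a) There are $(m+2)K$ tables with at most $N$ entries each, and every round but the last adds an entry. The list has at most $N$ entries, so every listed word has length at most $N-1$. A round thus uses at most $N+(N-1)+1+N=3N$ samples. The last round uses only $N$.

(b) Passing to the quotient by $\mathcal N$ changes no output, so assume that the plant is observable. Then $\Omega=\operatorname{col}(\Omega_{h_1},\dots,\Omega_{h_K})$ is injective and $\ker\Omega_{h_1}\subseteq\ker A_{h_1}$. Hence the formulas

$$
R_j^*(\Omega_{h_1}x)=\Omega_{h_j}A_{h_1}x,\qquad
S_{ij}^*(\Omega x)=\operatorname{col}\big(C(v_i)x,\ \Omega_{h_j}A(v_i)x\big)
$$

define linear maps on $\operatorname{im}\Omega_{h_1}$ and $\operatorname{im}\Omega$, respectively.

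We show by induction on the rounds that every table is a restriction of the corresponding starred map. This is true for the empty tables. Consider a round, and let $x^-$ and $x=A_{h_1}x^-$ be the states of the plant before and after line 2. Then $\eta=\Omega_{h_1}x^-$.

If line 3 adds an entry, its value is $\Omega_{h_j}x=R_j^*\eta$, as required. Otherwise the induction hypothesis gives $\xi_0=\Omega x$.

We claim that every listed entry $(g,\xi)$ satisfies

$$
\xi=\Omega A_gx. \tag{5}
$$

This holds for the first entry. If it holds for $(g,\xi)$, then line 5(b) and the induction hypothesis give

$$
\hat C_i\xi=C(v_i)A_gx,\qquad \hat A_i\xi=\Omega A(v_i)A_gx. \tag{6}
$$

So (5) also holds for any entry appended in line 5(c).

When line 5(a) applies its word, the plant is still in state $x$. The last $N+1$ outputs are then $\Omega_{v_ih_j}A_gx$, which equals $S_{ij}^*\xi$ by (5). This completes the induction.

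The arguments offered to a given table all lie in $\operatorname{im}\Omega_{h_1}$ or all lie in $\operatorname{im}\Omega$. The vectors offered to the list lie in $\operatorname{im}\Omega$. Both spaces have dimension at most $N$, so the stage never gives up. By (a), it reaches line 6.

At that point let $V$ be the span of the vectors $A_gx$ over the listed words $g$. Then $x\in V$ and $W=\Omega V$. By (4) and (6),

$$
\hat A(u)\Omega x'=\Omega A(u)x',\qquad \hat C(u)\Omega x'=C(u)x'
$$

for all $x'\in V$ and all $u$. Since $\hat A(u)W\subseteq W$ and $\Omega$ is injective, $V$ is invariant. Thus $\Omega$ is an isomorphism from the restriction of $\Sigma$ to $V$ onto $\hat\Sigma$, and it maps the current state $x$ to $\xi_0$. ∎

The required number of test words is unknown. We find it by doubling $K$ and checking each candidate model on a fresh word.

**procedure** StateAffineExperiment$(N)$

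1. Draw $v_0,\dots,v_m$ and set $K=1$.
2. Run Stage$(K)$.
3. If it returns $(\hat\Sigma,\xi_0)$, draw a word $w$ of length $2N$ and apply it. If the outputs equal $\hat\Omega_w\xi_0$, stop and return $(\hat\Sigma,\hat A_w\xi_0)$.
4. Double $K$ and go to line 2.

The following theorem is our main result. It solves Problem 1.

**Theorem 7.** *Let the plant have dimension at most $N$, multiplicity $J$ and any initial state. With probability one, StateAffineExperiment$(N)$ returns a correct answer after at most*

$$
12(m+2)JN^2
$$

*samples. If $J=1$, in particular if the plant is reversible, it uses at most $3(m+2)N^2+3N$ samples. The number of exact arithmetic operations, comparisons and evaluations of the $\phi_i$ is polynomial in $m$, $p$ and $N$.*

*Proof.* Suppose a stage returns an incorrect pair. Condition on everything that has happened so far. The returned pair and the state of the plant are then fixed, while $w$ is fresh. By (F), the check in line 3 rejects the pair with probability one. A correct pair passes the check, and it remains correct when its state is advanced along $w$. So, with probability one, the procedure returns no incorrect answer.

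Let $K_*$ be the smallest power of two with $K_*\ge J$. Suppose Stage$(K_*)$ is reached. By Lemma 1, its words satisfy the hypotheses of Lemma 6(b) with probability one. These hypotheses do not involve the state in which the stage begins. The procedure therefore stops after this stage at the latest.

There are at most $\lceil\log_2J\rceil+1\le N$ stages. Their values of $K$ sum to at most $2K_*-1\le4J-3$. By Lemma 6(a), a stage together with its check uses at most $3(m+2)KN^2+3N$ samples. The total is at most

$$
3(m+2)(4J-3)N^2+3N^2\le12(m+2)JN^2 .
$$

For $J=1$ there is only one stage.

Finally, $K<2N$ throughout. There are polynomially many rounds, and each solves polynomially many linear systems with at most $N$ unknowns and $2pN^2$ equations. ∎

In two standard situations the answer determines the whole system.

**Corollary 8.** *Suppose that one of the following holds.*

*(a) The plant is reversible and $(\Sigma,x_0)$ is minimal.*

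*(b) The plant is a bilinear system (2) with $\dim z\le N-1$, distinct states $z$ have distinct responses, and no nonempty proper affine subspace is invariant under all inputs.*

*Then, with probability one, reducing the returned pair to a minimal one gives a system isomorphic to $\Sigma$.*

*Proof.* By Section 2.2, it suffices to show that the plant is minimal in its final state.

In case (a), every applied input is one of the drawn values. With probability one, $A_g$ is therefore invertible for the applied word $g$. Every invariant subspace $V$ then satisfies $A_gV=V$. If $V$ contains $A_gx_0$, it also contains $x_0$, so it is the whole space.

In case (b), consider an invariant subspace that contains some $\operatorname{col}(1,z)$. Its points with first coordinate $1$ form a nonempty invariant affine subspace of (2). Hence it is the whole space. An unobservable vector has first coordinate $0$, because that coordinate is an output. It is then the difference of two states with the same response, so it is zero. ∎

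**Remark 9.** Suppose we append $8(m+2)N^3$ drawn inputs to the experiment and advance the model along them. By Theorem 3(a), the data are then informative with probability one. Their total length is at most $20(m+2)N^3$. By Theorem 3(b), this is within an absolute constant of the shortest informative experiment for *every* plant with $n\le N/2$, provided $N\ge16$.

## 7. Illustrative examples

### 7.1 Generic plants of known dimension

For generic single-output plants of known dimension, the shortest offline experiment can be found exactly. It consists of pulses, which were used for continuous-time bilinear identification in [15, 16]. Fix $v_0,\dots,v_m$ with $(\phi_i(v_j))$ nonsingular.

**Proposition 10.** *Let $p=1$, $n=N$ and $T_0=mN^2+(m+2)N$. The word*

$$
v_0^{2N}\,(v_1v_0^N)^N\cdots(v_mv_0^N)^N,
$$

*which has length $T_0$, gives informative data for almost every plant. Any fixed word of length less than $T_0$ gives informative data only for a null set of plants.*

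*Proof.* Consider two conditions. First, the $N\times N$ Hankel matrix of $y(0),\dots,y(2N-2)$ is nonsingular. Second, for each $i\ge1$, the $N$ states in which $v_i$ is applied are linearly independent. Both say that certain polynomials in the plant parameters are nonzero. By the Vandermonde determinant, they hold when $A(u)\equiv\operatorname{diag}(1,\dots,N)$ and all entries of $C(u)$ and $x_0$ equal $1$. So they hold for almost every plant.

Assume them, and take an explaining pair of dimension at most $N$. By the first condition, the first $2N$ outputs have exactly one linear realization of dimension at most $N$, up to similarity, and it is observable. We may thus assume that the explaining pair and the plant have the same $A(v_0)$, $C(v_0)$ and initial state.

After each pulse, the next $N$ outputs determine the state. The two state sequences therefore coincide. By the second condition, the matrices $A(v_i)$ and $C(v_i)$ coincide too, and (4) gives informativity.

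Now fix a word $g$ with $|g|<T_0$. The plant has $T_0+N^2$ parameters. Near almost every plant, all plants are minimal, $A_g$ is invertible, and the map from parameters to outputs has constant rank. The nearby plants with the same data then form a manifold of dimension greater than $N^2$.

As in Corollary 8(a), they are minimal in their final states. If the data were informative, they would all be isomorphic to the plant. Their initial states would match as well, since $A_g$ is invertible. But an orbit of the group of coordinate changes has dimension at most $N^2$, a contradiction. ∎

### 7.2 Binary inputs are not sufficient

Let $m=\nu=1$ and $\phi_1(u)=u$. Suppose the input is restricted to a set $\mathcal U$ of $Q\ge2$ levels. Consider the following version of Moore's combination lock [14]:

$$
x_1(t+1)=x_1(t),\qquad x_{j+1}(t+1)=(u(t)-a_j)\,x_j(t)\quad(1\le j<N),\qquad y=x_N .
$$

It starts in the first unit vector, and its response is nonzero in every state it reaches.

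Draw the $a_j$ independently and uniformly from $\mathcal U$. For a fixed input, each output is nonzero with probability at most $\varepsilon=(1-1/Q)^{N-1}$. Apply this to the input that a procedure generates on the zero plant. With probability at least $1-t\varepsilon$, the procedure sees the same first $t$ samples on both plants, and an answer given by then cannot be correct for both.

Suppose the procedure is correct within $t$ samples with probability at least $2/3$ on every plant. Then $4/3\le1+t\varepsilon$, so $t\ge1/(3\varepsilon)$. For binary inputs this means $t\ge2^{N-1}/3$.

Polynomially many levels, on the other hand, suffice for general $\phi_i$ of degree at most $\delta$. Draw all scalar input entries uniformly from $Q$ levels. The proof of Theorem 7 can then fail only if one of the following nonzero polynomials vanishes:

- the determinant of $(\phi_i(v_j))$, of degree at most $m\delta$;
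- two minors from Lemma 1, each of degree at most $N^2\delta$;
- one polynomial of degree at most $2N\delta$ for each of at most $N$ checks.

A nonzero polynomial of degree $e$ vanishes with probability at most $e/Q$ [17]. Hence the conclusion of Theorem 7 holds with probability at least $1-(4N^2+m)\delta/Q$.

## 8. Comparison to previous work

Subspace and Markov parameter methods for bilinear systems [6, 7] use regressors whose number is exponential in the window length. For $m=2$, a window of length $30$ has $3^{30}\approx2\times10^{14}$ input products. By Theorem 7, any reversible plant with $m=2$ and $N=30$ is identified from at most $10\,890$ samples. Section 5.4 of [7] suggests that input design can remove the exponential growth. Our results confirm this for noise-free data, but do not cover the noisy setting studied there.

The online design for bilinear systems in [18] uses state measurements. The persistently exciting inputs of [19] concern reversible switched systems with finitely many modes, and expose their Markov parameters one by one. The zero-one law of [20] treats linearly parameterized models. That paper lists nonlinearly parameterized systems with partially observed states as an open direction, and Theorems 3 and 7 address it for the state-affine class.

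Compared with [4], the model class is nonlinear and needs no controllability assumption. In return, our design is randomized, and outside Proposition 10 its optimality holds only up to a constant. Our lower bounds use systems that contain an autonomous cycle. We do not claim them for smaller model classes that exclude such systems.

## 9. Conclusions

For state-affine plants of dimension at most $N$ and observation multiplicity at most $J$, almost sure identification of the final response from one noise-free trajectory takes $\Theta(mJN^2)$ samples in the worst case. An online design attains this order with polynomially many exact operations and without knowing $J$. Resets improve the worst case by at most a constant factor. Data that exclude all competing models have minimal length $\Theta(mN^3)$ when the plant has at most $N/2$ states.

The sharp constants remain open, as does the length of informative data for general plants whose dimension is close to $N$. The procedure relies on exact rank decisions, and we have not analyzed its sensitivity to noise.
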